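# FINITE DIVERSIFICATION OF LOTTERIES: A DEHN INVARIANT AND THE NUMBER OF ASSETS NEEDED

Claude

*Autonomous unpublished manuscript*

**Abstract** For lotteries with rational probabilities, every mean preserving reduction of risk can be obtained by diversifying among finitely many identically distributed assets. We determine when this holds for arbitrary finite lotteries, scalar or vector valued. The only obstruction is a Dehn invariant, like the one in Hilbert's third problem. When the obstruction vanishes, an arithmetic height $H$ of the pair of lotteries governs the cost of diversification. For pairs with a fixed margin of dominance, the least number of assets has order $\log H/\log\log H$, and the least number of pairwise diversification steps is $(1+o(1))\log_2\log H$. Every mean preserving reduction of risk between finite lotteries can be approximated by $n$ assets with error $n^{-cn}$ for large $n$. For almost all probabilities this rate is optimal up to the constant $c$.

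**keywords:** stochastic dominance, diversification, Dehn invariant, convex risk measures.

## 1. Introduction

A prospect $X$ may be called safer than $Y$ because all risk-averse expected utility maximizers prefer it. It may also be called safer because it is a portfolio of assets, each distributed as $Y$. The first notion is stochastic dominance, and the second is the one expressed by the convexity of risk measures. Ogryczak and Opolska-Rutkowska [14] proved that, for lotteries with equal means and rational probabilities, dominance can always be realized by a finite chain of two-asset portfolios. Their consistency theorem for risk measures rests on this chain. It leaves open whether rationality is needed, and how many assets or steps are required.

We answer the first question for all finite lotteries. The lottery $X$ is a finite portfolio of copies of $Y$ if and only if every concave utility either strictly prefers $X$ or gives the two lotteries the same Dehn invariant (Theorem 3). For almost all probabilities this fails, whatever the outcomes are. We answer the second question for pairs with a fixed margin of dominance. The number of assets is found up to a constant factor, and the number of steps asymptotically (Theorem 9). We also obtain the rate of approximate diversification, which is superexponential (Theorem 10). Consequences for risk measures are drawn in Section 5.

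## 2. Stochastic dominance and finite diversification

A *lottery* is a random vector in $\mathbf R^d$ with finitely many values, and $\mu$ denotes the mean. Only distributions matter, so events may be split as needed. Throughout, $X$ has distinct values $x_1,\dots,x_k$ with probabilities $q_a>0$, and $Y$ has distinct values $y_1,\dots,y_m$ with probabilities $p_j>0$. Put $s=k+m$ and $\pi=(q,p)\in\mathbf R^s$. The lottery $B_p$ equals 1 with probability $p$ and 0 otherwise.

Rothschild–Stiglitz dominance $X\succeq_{RS}Y$ [15] means that $\mathbf Eu(X)\ge\mathbf Eu(Y)$ for all concave $u:\mathbf R^d\to\mathbf R$. Second degree stochastic dominance (SSD) requires this for componentwise nondecreasing concave $u$. By Strassen's theorem [17, 13], $X\succeq_{RS}Y$ holds if and only if there is a *martingale coupling*, that is, a joint law $\kappa(a,j)=\mathbf P[X=x_a,Y=y_j]$ with $\mathbf E[Y|X]=X$. For SSD the condition is $\mathbf E[Y|X]\le X$.

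Let $N(X,Y)$ be the least $n$ such that $X$ is distributed as

$$\sum_{i=1}^n\lambda_iY_i,\qquad \lambda_i\ge0,\quad\sum_i\lambda_i=1, \tag{1}$$

where each $Y_i$ is distributed as $Y$ and their dependence is arbitrary. A *step* replaces a lottery $Z$ by $\lambda Z'+(1-\lambda)Z''$, where $Z',Z''$ are copies of $Z$ and $0\le\lambda\le1$. Let $K(X,Y)$ be the least number of steps leading from $Y$ to $X$. Both numbers may be infinite. Substituting one representation into another gives

$$N(X,Y)\le N(X,Z)N(Z,Y),\qquad K(X,Y)\le K(X,Z)+K(Z,Y),\qquad N\le2^K. \tag{2}$$

Suppose that $(X,Y)$ is a *mixture* of finitely many pairs $(X_l,Y_l)$, with the same mixing probabilities for both lotteries. Then

$$N(X,Y)\le\sum_lN(X_l,Y_l),\qquad K(X,Y)\le\sum_lK(X_l,Y_l). \tag{3}$$

For the first inequality, view the weight vectors as partitions of $[0,1]$ into intervals and pass to their common refinement, repeating assets as necessary. For the second, act on one component at a time and take $Z'=Z''$ on the others. Chains that use the same sequence of weights can also be run on all components simultaneously.

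Theorem 4 of [14] states that $K<\infty$ for scalar RS pairs with rational probabilities. If $D$ is a common denominator, majorization theory gives $K\le D-1$ [8] and $N\le D$ [20]. For general distributions, dominance is known to agree with diversification after a closure is taken [7, 10, 11], and the corresponding results on preferences assume continuity [4, 9]. An exact result is available for the uniform distribution [12]. With equal weights, the mean of a bounded variable can be approximated with error $O(1/n)$ [19]. To our knowledge, neither the exact relation on lotteries nor its optimal cost has been determined before. Table 1 shows our results in the simplest case.

*Table 1. Diversifying $Y=B_p$ into the sure amount $X=p$, for $\delta\le p\le1-\delta$ with $\delta$ fixed*

| | Equal weights | Best weights |
|---|---|---|
| Assets needed, $p=a/D$ in lowest terms | $D$ | $\Theta(\log D/\log\log D)$ |
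| Assets needed, $p$ irrational | $\infty$ | $\infty$ |
| Error with $n$ assets, almost every $p$ | not $o(1/n)$ | $n^{-\Theta(n)}$ |

## 3. Exact diversification conditions

Define the *Dehn invariant* of a scalar lottery by

$$\tau(Z)=\sum_z z\otimes\mathbf P[Z=z]\ \in\ \mathbf R\otimes_{\mathbf Q}\mathbf R .$$

It can be computed from any finite partition on whose cells $Z$ is constant. Hence it is linear in $Z$, with real scalars acting on the first factor. It depends only on the distribution, and multiplying the two factors recovers the mean. The construction is borrowed from Dehn's obstruction to the dissection of polyhedra [6]. Theorem 3 plays the part of Sydler's converse [18], although we use no result about polyhedra.

Let $X\succeq_{RS}Y$. Call a concave $u$ *tight* if $\mathbf Eu(X)=\mathbf Eu(Y)$. All affine functions are tight. Put

$$\xi_u=(u(x_1),\dots,u(x_k),-u(y_1),\dots,-u(y_m)),\qquad L=\{v\in\mathbf R^s:\ \xi_u\cdot v=0\text{ for all tight }u\}.$$

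The *height* $H=H(X,Y)$ is the least integer $H\ge16$ such that $\pi$ lies in the real span of the integer vectors of $L$ with entries in $[-H,H]$. If there is none, $H=\infty$. The cutoff 16 only serves to keep $\log\log H$ above 1. For $(X,Y)=(p,B_p)$ the space $L$ is a line, and the height is the denominator of $p$ when that exceeds 16.

The pair has *margin* $\delta>0$ if some martingale coupling has $\kappa(a,j)\ge\delta$ for all $a,j$. Then $km\le1/\delta$. For instance, $(\mu(Y),Y)$ has margin $\min_jp_j$. More generally, the margin is positive if $X\succeq_{RS}(1-\varepsilon)Y+\varepsilon\mu(Y)$ for some $0<\varepsilon<1$, since a coupling for this relation can be mixed with the independent one. This covers all scalar RS pairs whose absolute Lorenz curves (integrated quantile functions) meet only at 0 and 1.

Unless stated otherwise, $C$ denotes constants depending only on $\delta$.

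**LEMMA 1** *If $X\succeq_{RS}Y$ and $H<\infty$, then $(X,Y)$ is a mixture of at most $2^s$ RS pairs with rational probabilities. If the pair has margin $\delta$, each component can be chosen with margin $\delta/2$ and with a common denominator at most $CH$.*

*Proof.* Write $\pi=\sum_l\alpha_lv^l$, using at most $s$ integer vectors $v^l\in L$ with entries bounded by $H$. Fix $0<\varepsilon<1$ and put $M=\lceil4s^2H/\varepsilon\rceil$. The vector $(\alpha_l)$ is a convex combination of the corners of a cell of the grid with mesh $1/M$. Hence $\pi$ is a convex combination of at most $2^s$ vectors of $L\cap M^{-1}\mathbf Z^s$, each within $\varepsilon/(4s)$ of $\pi$ in every coordinate.

Since constants are tight, the two parts of each such vector have the same total mass. Dividing by it, we express $\pi$ as a convex combination of normalized vectors $\tilde\pi=(\tilde q,\tilde p)\in L$. They lie within $\varepsilon$ of $\pi$ and have denominators at most $2M$.

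The values of concave functions on a finite set form a polyhedral cone, being described by finitely many supergradient inequalities. So the vectors $\xi_u$ form a finitely generated cone. A tight generator vanishes at $\tilde\pi$. Every other generator is positive at $\pi$, and hence at $\tilde\pi$ when $\varepsilon$ is small. The entries of $\tilde\pi$ are then positive too, so $\tilde\pi$ defines an RS pair.

If $\kappa$ has all entries at least $\delta$, put

$$\Delta_j=\tilde p_j-\sum_a\tilde q_a\frac{\kappa(a,j)}{q_a},\qquad \tilde\kappa(a,j)=\tilde q_a\Big(\frac{\kappa(a,j)}{q_a}+\Delta_j\Big).$$

As $\tilde\pi\in L$, we have $\sum_j\Delta_j=0$ and $\sum_j\Delta_jy_j=0$. Thus $\tilde\kappa$ has marginals $\tilde\pi$ and satisfies the martingale equations. It differs from $\kappa$ by at most $C\varepsilon$, so an $\varepsilon$ depending only on $\delta$ suffices. □

A martingale coupling may be forced to have irrational entries even when its marginals are rational. A bounded number of steps removes this difficulty.

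**LEMMA 2** *Let $X,Y$ have probabilities with common denominator $D$, and a martingale coupling whose nonzero entries are at least $\delta$. Then there is a lottery $Z$ with $K(Z,Y)\le1/\delta$ such that $(X,Z)$ is a mixture of $k$ pairs $(x_a,Z_a)$ with $\mu(Z_a)=x_a$. The probabilities of each $Z_a$ are at least $1/C$ and have a common denominator at most $CD$.*

*Proof.* Put $\eta=1/\lceil4/\delta^2\rceil$. The support of the coupling $\kappa$ is a bipartite graph with at most $1/\delta$ edges. Fix a spanning forest. Each remaining edge $e$ closes a cycle. Let $c_e$ be its alternating $\pm1$ vector, with $c_e(e)=1$. Choose $t_e\in[0,\eta)$ with $\kappa(e)-t_e\in\eta\mathbf Z$, and set

$$\tilde\kappa=\kappa-\sum_et_ec_e .$$

This coupling has the same marginals and support as $\kappa$, and its nonzero entries are at least $3\delta/4$. Removing the leaves of the forest one at a time shows that all entries lie in $(\eta/D)\mathbf Z$.

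Realize $(X,Y)$ with law $\tilde\kappa$. For every $e$, reserve an event of probability $\eta$ in each cell where $c_e=-1$. All these events can be taken disjoint, since they use at most $\delta/4$ of any cell.

Write the negative cells of $c_e$ as $(a_l,j_l)$ and its positive cells as $(a_l,j_{l+1})$, with $l$ cyclic. Changing the value on the $l$-th reserved event from $y_{j_l}$ to $y_{j_{l+1}}$, for all $l$, gives a copy of the current lottery. Take a step with weight $t_e/\eta$ on this copy. It adds $t_e\sum_jc_e(a,j)y_j$ to the integral over $\{X=x_a\}$.

After all cycles are treated, that integral equals $\sum_j\kappa(a,j)y_j=q_ax_a$. Let $Z$ be the result, and let $Z_a$ have its conditional law given $X=x_a$. The reserved events and the remainders of the cells have probabilities in $(\eta/D)\mathbf Z$, each at least $\eta$. □

We also need the following elementary fact.

$$\text{If $Z$ is uniform on a list of $n$ points, then }K(\mu(Z),Z)\le n^2. \tag{4}$$

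To see it, use at most $n-1$ affine coordinates on the hull of the list. Choose two points on opposite sides of the mean in the first coordinate. Mixing $Z$ with the copy that exchanges them moves one of them to the mean in that coordinate. After at most $n-1$ steps the coordinate is constant. Later steps keep it constant, so the coordinates can be treated in turn.

**THEOREM 3** *For lotteries $X,Y$ in $\mathbf R^d$ with arbitrary real probabilities, the following conditions are equivalent:*

*(a) $N(X,Y)<\infty$;*

*(b) $K(X,Y)<\infty$;*

*(c) for every concave $u$, either $\mathbf Eu(X)>\mathbf Eu(Y)$ or $\tau(u(X))=\tau(u(Y))$;*

*(d) $X\succeq_{RS}Y$ and $H(X,Y)<\infty$.*

*When they hold, $H\le\max\{16,(mN)!\}$.*

*Proof.* By (2), (b) implies (a).

*(c) ⇔ (d).* Both conditions imply $X\succeq_{RS}Y$. If $\pi=\sum_l\alpha_lv^l$ with rational vectors $v^l$, then

$$\tau(u(X))-\tau(u(Y))=\sum_l(\xi_u\cdot v^l)\otimes\alpha_l .$$

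Under (d) we may take all $v^l$ in $L$, which gives (c). Under (c), let the $\alpha_l$ be a basis of the rational span of the entries of $\pi$. Their independence forces $\xi_u\cdot v^l=0$ for every tight $u$, which gives (d).

*(d) ⇒ (b).* By Lemma 1 and (3), we may assume that the probabilities are rational. Apply Lemma 2 to any martingale coupling, and then apply (4) to each $Z_a$.

*(a) ⇒ (d).* Let $X$ equal the sum (1) with $n=N$. Jensen's inequality gives dominance. Let $\Omega_0$ be the set of tuples $(a,j_1,\dots,j_n)$ indexing the values taken by $(X,Y_1,\dots,Y_n)$ with positive probability. For tight $u$, Jensen's inequality is an equality, so

$$u(x_a)=\sum_i\lambda_iu(y_{j_i})\quad\text{on }\Omega_0 .$$

Consider the cone of nonnegative measures on $\Omega_0$ whose last $n$ marginals coincide. Integrating the last identity shows that the first two marginals of any such measure form a vector of $L$.

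The cone is defined by $(n-1)m$ equations with coefficients $0,\pm1$. By Cramer's rule, each extreme ray has an integer generator with $r+1$ nonzero entries of size at most $r!$, for some $r\le(n-1)m$. Its total mass is at most $(mn)!$. The actual joint law is a combination of these generators, so $\pi$ is a combination of their marginals. □

Condition (d) holds for all RS pairs with rational probabilities, which recovers Theorem 4 of [14]. It also holds for all RS pairs with rational outcomes. In that case the tight $\xi_u$ form a face of a rational cone, so $L$ is a rational subspace.

At the other extreme, suppose that $m\ge2$ and that the entries of

$$\pi^\circ=(1,q_1,\dots,q_{k-1},p_1,\dots,p_{m-1})$$

are rationally independent. Let $E$ be the space of vectors whose two parts have equal mass. No proper rational subspace of $E$ contains $\pi$, whereas the equality of means makes $L$ a proper subspace of $E$. Hence $N=\infty$ for every choice of outcomes.

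It is not enough to compare $\tau(X)$ with $\tau(Y)$. For irrational $p\in(0,1)$, let $Y$ be the equal mixture of $B_p$ and $3-B_p$, and let $X$ be uniform on $\{p,3-p\}$. Then $X\succeq_{RS}Y$, and $\tau(X)=\tau(Y)$ by symmetry. Yet $u(t)=\min\{t,1\}$ violates (c).

**COROLLARY 4** *A copy of $X$ is almost surely greater than or equal to some finite portfolio (1) if and only if condition (c) holds for all nondecreasing concave $u$.*

*Proof.* Given such a portfolio, $u(X)\ge\sum_i\lambda_iu(Y_i)$. Equal expectations force equality almost surely, and hence equal Dehn invariants.

Conversely, define $L$ using nondecreasing concave functions only. Their values again form a polyhedral cone containing the constants. The proofs of (c) ⇒ (d) and of the first part of Lemma 1 split $(X,Y)$ into SSD pairs with rational probabilities. For each of them, Strassen's theorem gives $Z=\mathbf E[Y|X]\le X$. This $Z$ has rational probabilities and $Z\succeq_{RS}Y$. Apply Theorem 3 and (3). □

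## 4. Numbers of assets and steps

Theorem 3 bounds the number of assets from below in terms of the height. To attain that bound, we must encode an arbitrary fraction with about $n\log n$ binary digits in a linear system of size $O(n)$ with bounded coefficients. The solutions must also be small enough to serve as weights and probabilities. The use of Hadamard-type structure to produce numbers of size $n^{\Theta(n)}$ is familiar from the work of Alon and Vu [1].

A *system for* a real number $v$ consists of a square integer matrix $A$, zero-one vectors $\beta,\gamma$, and real vectors $g,h$ with

$$Ag=\beta,\qquad A^{\mathsf T}h=\gamma,\qquad \gamma\cdot g=v .$$

Then also $\beta\cdot h=v$. Its *size* is the order of $A$, and its *bound* is the largest of $\|g\|_1$, $\|h\|_1$ and the numbers $|A_{ij}|$.

**LEMMA 5** *There is an absolute integer constant $G$ such that every fraction in $[0,1]$ with denominator $D\ge16$ has a system of size $O(\log D/\log\log D)$ and bound at most $G$.*

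*Proof.* Put $R=\lceil\log_2D\rceil$. Take the least $M=2^\ell\ge4$ with $M\ell\ge R$, so that $M=O(\log D/\log\log D)$. Let $W$ be a $\pm1$ Hadamard matrix of order $M$, so $WW^{\mathsf T}=MI$. Let $S$ be the shift $(Sa)_i=a_{i-1}$, with $a_0=0$. Consider the following equations in $t_0,\dots,t_{3\ell}$ and $a,b\in\mathbf R^M$:

$$t_0=1,\qquad 2t_j-t_{j-1}=0,\qquad Wb-Sa=e_1,\qquad W^{\mathsf T}a-b=0 .$$

Write them as $A_0g_0=\beta_0$. The unique solution has $t_j=2^{-j}$, $a_i=M^{-i}$ and $\|b\|_1\le2$. Thus $\|g_0\|_1\le5$.

Call the coordinates $t_j$ and $a_i$ *marks*. Each row of $A_0^{-1}$ belonging to a mark has $\ell_1$ norm at most 2. For $t_j$ this is immediate. If the last two equations have right sides $f,f'$, then $(MI-S)a=f+Wf'$, so the norm for $a_i$ is at most $(M+1)/(M-1)$.

Every $2^{-r}$ with $0\le r\le R$ is a product of two marks. For $r\le6\ell$ use $t_{\lfloor r/2\rfloor}t_{\lceil r/2\rceil}$. For larger $r$, write $r=i\ell+j$ with $2\ell\le j<3\ell$ and use $a_it_j$. In this case both factors are at most $M^{-2}$. The sum of all factors used is therefore at most $7+2M\ell/M^2\le8$.

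By binary expansion, any $v\in[0,1]\cap2^{-R}\mathbf Z$ now equals $g_0^{\mathsf T}Jg_0$ for a zero-one matrix $J$. The vectors $Jg_0$ and $J^{\mathsf T}g_0$ are supported on marks and have $\ell_1$ norms at most 8. Take

$$A=\begin{pmatrix}A_0&0\\-J&A_0^{\mathsf T}\end{pmatrix},\quad \beta=\binom{\beta_0}{0},\quad \gamma=\binom{0}{\beta_0},\quad g=\binom{g_0}{A_0^{-\mathsf T}Jg_0},\quad h=\binom{A_0^{-\mathsf T}J^{\mathsf T}g_0}{g_0}.$$

This is a system for $v$ of size $O(M)$ and bound at most 21.

Systems can be combined in three ways.

- Their direct sum is a system for $v_1+v_2$.
- The matrix $\begin{pmatrix}A_1&0\\-\beta_2\gamma_1^{\mathsf T}&A_2\end{pmatrix}$, with $\beta=(\beta_1,0)$, $\gamma=(0,\gamma_2)$, $g=(g_1,v_1g_2)$ and $h=(v_2h_1,h_2)$, gives a system for $v_1v_2$.
- Replacing $A$ by $A-\beta\gamma^{\mathsf T}$ and dividing $g,h$ by $1-v$ gives a system for $v/(1-v)$.

Finally, let $v\in[0,1]$ have denominator $D$. The numbers $\alpha=vD2^{-R}\in[0,1]$ and $\vartheta=1-D2^{-R}\in[0,1/2)$ are multiples of $2^{-R}$, and $v=\alpha+\alpha\vartheta/(1-\vartheta)$. One use of each operation completes the proof. □

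**LEMMA 6** *If the probabilities of $Y$ are at least $\delta$ and have common denominator $D\ge16$, then $N(\mu(Y),Y)\le C\log D/\log\log D$.*

*Proof.* Assume $m\ge2$. Put $T=mG$, $Q_0=\lceil(G+3)/\delta\rceil$ and $Q=Q_0T^2$. For $j<m$, let $v_j$ be the fractional part of $Qp_j$. Then

$$p=\bar p+Q^{-1}\sum_{j<m}v_j(e_j-e_m),$$

where $\bar p$ is a probability vector with denominator $Q$ and entries at least $\delta-1/Q$.

Take the direct sum $(A,\beta,\gamma,g,h)$ of the systems for $v_1,\dots,v_{m-1}$ given by Lemma 5. For an index $i$ in the $j$-th block, put $f_i=e_j-e_m$. Since $\|g\|_1,\|h\|_1\le T$, there are probability vectors $\lambda,w$ on the pairs $(i,\sigma)$, $\sigma=\pm1$, such that

$$\lambda_{i,+}-\lambda_{i,-}=h_i/T,\qquad w_{i,+}-w_{i,-}=g_i/T .$$

Form the array of vectors

$$P_{(i,\sigma),(i',\sigma')}=\bar p+\frac{\sigma\beta_if_i+\sigma'\gamma_{i'}f_{i'}}{Q_0T}-\frac{\sigma\sigma'A_{ii'}f_i}{Q_0}.$$

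By the choice of $Q_0$, every entry is a probability vector with denominator $Q$. The $w$-average of row $(i,\sigma)$ is

$$\bar p+\frac{\sigma(\beta-Ag)_if_i}{Q_0T}+\frac1Q\sum_{i'}\gamma_{i'}g_{i'}f_{i'}=p .$$

The $\lambda$-average of every column is also $p$. Here one uses $A^{\mathsf T}h=\gamma$ and the fact that $f_i=f_{i'}$ whenever $A_{ii'}\ne0$.

Replace each entry by a $Q\times Q$ circulant block in which the outcomes $y_j$ appear with the frequencies prescribed by that entry. Divide each row weight and each column weight equally among its $Q$ copies. Regard columns as states and rows as assets. Every asset has the law of $Y$, and in every state the portfolio pays $\sum_jp_jy_j$. The number of rows is at most $C\log D/\log\log D$. □

Such an array is a jointly controlled lottery in the sense of game theory [2]. For $Y=B_p$ it is a zero-one matrix game with value $p$. In this special case, the obstruction of Theorem 3 is the classical fact that such a game has a rational value.

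Short chains need a different construction. One step can square the number of points of an arithmetic progression.

**LEMMA 7** *There is an absolute constant $c_0$, the reciprocal of an integer, with the following property. Let $D\ge16$ be even and let $\theta\in[0,1)\cap D^{-1}\mathbf Z$. At most $\log_2\log D+O(1)$ steps, with weights depending only on $D$, turn the fair lottery $\pm1$ into $c_0\mathbf 1_F(B_\theta-\theta)$, where $F$ is an event of probability $c_0$ independent of $B_\theta$.*

*Proof.* Let $U_n$ be uniform on the centered $n$-term progression with difference $1/n$. The initial lottery is $4U_2$.

Starting from $D$, repeatedly replace $n'$ by the least even $n$ with $n^2\ge n'$, until 2 is reached. Since $n/4\le(n'/4)^{1/2}$, this takes at most $\log_2\log D+O(1)$ replacements. The reciprocals of the numbers obtained have a bounded sum. We follow this sequence upwards.

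Suppose that the current lottery has conditional law $\omega U_n$ on an active event. On this event, mix two independent copies with weights $n/(n+1)$ and $1/(n+1)$. The result is uniform on $n^2$ equally spaced points. Keep the middle $n'$ points active and set aside the others, which form a symmetric component.

The active probability is multiplied by $n'/n^2$, and $\omega$ by $n'/(n(n+1))$. Both factors are at least $\max\{1/(n+1),1-5/n\}$, because $n'>n$ and $n'>(n-2)^2$. Their products are therefore bounded below by an absolute constant. For a suitable $c_0$, we end with $\omega U_D$, where $\omega\ge2c_0$, on an event of probability at least $c_0$.

Set aside a further proportional part, so that the active probability is exactly $c_0$. In one step, average everything set aside with its negative, making it zero. In another, mix the active part with its negative so as to obtain $2c_0U_D$.

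Finally, let $I$ be uniform on $\{0,\dots,D-1\}$, and let $I'$ be the residue of $D-1-\theta D-I$ modulo $D$. Then $I'$ is uniform, and $I+I'-(D-1)$ is distributed as $D(B_\theta-\theta)$. The average of the corresponding two copies of $2c_0U_D$ is $c_0(B_\theta-\theta)$. □

**LEMMA 8** *Let the probabilities of $Y$ be at least $\delta$, with an even common denominator $D\ge16$. A chain with the weights of Lemma 7 turns $Y$ into a lottery $Z$ with $K(\mu(Y),Z)\le C$.*

*Proof.* Put $\eta=1/\lceil\delta^{-2}\rceil$ and $Q=2/(\eta c_0^2)$. For $j<m$, let $\theta_j$ be the fractional part of $-Qp_j$. Reserve disjoint events of probability $\eta$, one for each $j<m$, on which $Y$ equals $y_j$ or $y_m$ with equal chances. Apply Lemma 7 simultaneously on these events, with parameters $\theta_j$. The result has the form

$$Z=y_m+\sum_{j<m}\Big(V_j-\frac{c_0\theta_j}{2}\mathbf 1_{F_j}\Big)(y_j-y_m),$$

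where $\mathbf P[F_j]=\eta c_0$ and $V_j\in\{0,1,\frac12,\frac{1+c_0}2\}$. The $j$-th coefficient still has mean $p_j$. Hence $\mathbf EV_j=p_j+\theta_j/Q$ is a multiple of $1/Q$.

The vector $\Xi=(V_j,\mathbf 1_{F_j})_{j<m}$ thus has both its values and its mean on the grid $\{0,1/Q,\dots,1\}^{2m-2}$. The laws on this grid with a given grid mean form a rational polytope. For a given $\delta$, only finitely many such polytopes occur. Decomposing into vertices, we write the law of $\Xi$ as a mixture of at most $C$ laws with the same mean and with denominators at most $C$.

Since $Z$ is an affine function of $\Xi$, it is a mixture of at most $C$ lotteries with mean $\mu(Y)$, each uniform on a list of at most $C$ points. Apply (3) and (4). □

**THEOREM 9** *For every $\delta>0$ there is a constant $C$ such that all pairs of lotteries with margin $\delta$ and finite height $H$, in any dimension, satisfy*

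$$\frac1C\,\frac{\log H}{\log\log H}\ \le\ N(X,Y)\ \le\ C\,\frac{\log H}{\log\log H},$$

$$\log_2\log H-\log_2\log\log H-C\ \le\ K(X,Y)\ \le\ \log_2\log H+C .$$

*Proof.* Theorem 3 gives $N\ge\log H/(3m\log\log H)$. Together with $m\le1/\delta$ and $N\le2^K$, this proves both lower bounds.

Apply Lemma 1, and then Lemma 2 to each component. We obtain $Z$ with $K(Z,Y)\le C$ such that $(X,Z)$ is a mixture of at most $C$ pairs $(\mu(Z_l),Z_l)$. The probabilities of the $Z_l$ are at least $1/C$. Multiplying their denominators gives an even common denominator $D$ with $16\le D\le H^C$.

Lemma 6, with (2) and (3), now gives the upper bound on $N$. For $K$, run the chains of Lemma 8 on all components simultaneously, which is possible because their weights depend only on $D$. This takes at most $\log_2\log H+C$ steps, and at most $C$ further steps finish all components. □

The margin cannot be dropped from the upper bounds. If copies of $B_{1/D}$ combine to the constant $1/D$, no weight can exceed $1/D$. So $D$ assets are needed, although the height is only $\max\{16,D\}$.

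The next theorem needs neither a margin nor a finite height. Let $e_n^1$ and $e_n^\infty$ be the infima of the $L^1$ and $L^\infty$ norms of $X-\sum_{i\le n}\lambda_iY_i$, over all portfolios (1) and all joint laws. Call the probabilities *Diophantine* if there are $c,\nu>0$ with $|z\cdot\pi^\circ|\ge c\|z\|_\infty^{-\nu}$ for all nonzero integer vectors $z$. By the Borel–Cantelli lemma, almost all $(q,p)$ are Diophantine.

**THEOREM 10** *Let $X\succeq_{RS}Y$ be lotteries. There is $c_1>0$ such that $e_n^\infty\le n^{-c_1n}$ for all large $n$. If $Y$ is not constant and the probabilities are Diophantine, there is $c_2$ such that $e_n^1\ge n^{-c_2n}$ for all $n\ge2$. Both constants depend on the pair.*

*Proof.* In this proof all constants may depend on the pair. Fix a martingale coupling and a large integer $R$. Each conditional law of $Y$ given $X=x_a$ is a mixture of at most $2^m$ laws on the same support, with denominator $2^R$ and within $m2^{-R}$ of it. Their nonzero probabilities are bounded below, and their means are within $O(2^{-R})$ of $x_a$. By Lemma 6 and (3), the mixture of these means is a portfolio of $O(R/\log R)$ copies of $Y$. Taking $R$ to be a small multiple of $n\log n$ proves the upper bound.

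For the lower bound, take a portfolio with $L^1$ error $\varepsilon<1$. Call a tuple $(a,j_1,\dots,j_n)$ *good* if $|x_a-\sum_i\lambda_iy_{j_i}|\le\sqrt\varepsilon$. By Markov's inequality, the other tuples have total probability at most $\sqrt\varepsilon$.

Let $A$ be the zero-one matrix, with $r=k+mn$ rows, that maps a measure on good tuples to its marginals. For $v=(q',p')\in E$, put $b(v)=(q',p',\dots,p')$. Then $b(\pi)$ is within $\sqrt\varepsilon$ of the column space of $A$ in every coordinate. By Cramer's rule, the orthogonal complement of this space is spanned by integer vectors with entries of size at most $r!$.

Suppose that one of these vectors $z$ is not orthogonal to $b(E)$. Then $z\cdot b(\pi)$ is a nontrivial integer form in $\pi^\circ$, with coefficients of size at most $r\cdot r!$. Its absolute value is at most $r\cdot r!\sqrt\varepsilon$. The Diophantine condition gives $\varepsilon\ge n^{-O(n)}$.

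Otherwise, the column space contains $b(E)$. Take $v=(0,e_1-e_2)$. Cramer's rule gives a signed measure $w$ on good tuples with $Aw=b(v)$ and $\|w\|_1\le r\cdot r!$. Integrating $\sum_i\lambda_iy_{j_i}-x_a$ against $w$ yields

$$|y_1-y_2|\le r\cdot r!\sqrt\varepsilon ,$$

and the same conclusion follows. □

## 5. Consistency of risk measures

We now consider scalar variables on an atomless probability space. In [14], convexity alone is shown to give RS consistency on lotteries with rational probabilities. On the space of all lotteries it gives exactly the following.

**COROLLARY 11** *The inequality $\varrho(X)\le\varrho(Y)$ holds for every real valued convex functional $\varrho$ on lotteries that depends only on distributions if and only if $X\succeq_{RS}Y$ and $\tau(X)=\tau(Y)$.*

*Proof.* For an additive function $\varphi:\mathbf R\to\mathbf R$, put $\tau_\varphi(Z)=\sum_zz\,\varphi(\mathbf P[Z=z])$. These linear functionals determine $\tau$. Necessity follows by taking $\varrho=\pm\tau_\varphi$ and $\varrho=-\mathbf Eu(\cdot)$.

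Conversely, let $Y'$ be an independent copy of $Y$, and put $Y_\varepsilon=Y+\varepsilon(Y-Y')$ for $\varepsilon>0$. Then $\tau(Y_\varepsilon)=\tau(Y)$ and

$$X\succeq_{RS}Y\succeq_{RS}\frac{Y_\varepsilon+\varepsilon\mu(Y)}{1+\varepsilon}.$$

So $(X,Y_\varepsilon)$ has a positive margin. By the equality case of Jensen's inequality, its tight functions are affine on the convex hull of the values of $Y_\varepsilon$. Hence condition (c) holds, and Theorem 3 gives $\varrho(X)\le\varrho(Y_\varepsilon)$. The right side is a finite convex function of the real parameter $\varepsilon$, so it is continuous. Let $\varepsilon\to0$. □

For example, let $\Gamma$ be Gini's mean difference and let $\varphi(1)=0$. The dispersion measure $\Gamma+|\tau_\varphi|$ is convex, positively homogeneous and translation invariant, and it depends only on distributions. If $p$ is irrational and $\varphi(p)$ is large, it ranks $B_p-p$ as riskier than the fair lottery $\pm1$, contrary to RS dominance.

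Expectation boundedness excludes such examples. It is noted in [14] that approximation then gives consistency for continuous distributions, but does not give strong consistency. Theorem 3 shows that exact chains cannot fill this gap. However, a single step placed between $Y$ and $X$ is enough.

**PROPOSITION 12** *Let $1\le r<\infty$. Let $\varrho:L^r\to[0,\infty)$ depend only on distributions and be convex, positively homogeneous and translation invariant. Suppose that it is strictly convex on identically distributed variables, and that $\varrho(Z)<\mu(Z)$ for all nonconstant $Z\ge0$. Then $S=\mu-\varrho$ satisfies $S(X)>S(Y)$ whenever $X\succ_{SSD}Y$.*

*Proof.* The functional $-S$ is a finite coherent risk measure, so it is continuous [16]. Continuous concave functionals that depend only on distributions preserve RS dominance [3, 5]. By the separation theorem [13, Th. 1.5.14], SSD splits into first degree dominance and RS dominance. It suffices to treat the strict form of each.

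For first degree dominance, take versions with $X\ge Y$ and $X\ne Y$. Then $S(X)\ge S(Y)+S(X-Y)>S(Y)$.

For RS dominance, take a maximal open interval on which the absolute Lorenz curve of $X$ exceeds that of $Y$. The quantile function $y$ of $Y$ is not constant there, since a convex curve cannot lie above its chord. So the interval contains a point $t$ with $y(t-h)<y(t+h)$ for all small $h>0$.

Write $Y=y(U)$ with $U$ uniform on $(0,1)$. Reflecting $U$ within $[t-h,t+h]$ gives a copy $Y'\ne Y$. The curve of $Z=(Y+Y')/2$ agrees with that of $Y$ outside this short interval, and differs from it by $O(h)$ inside. For small $h$ we have $X\succeq_{RS}Z$, and therefore $S(X)\ge S(Z)>S(Y)$. □

## 6. Concluding remarks

On finite lotteries, stochastic dominance and finite diversification are different relations, and the Dehn invariants of the tight utilities account for the whole difference. The rationality assumption of [14] is one way of making these invariants agree. Under a fixed margin of dominance, the height determines the number of assets up to a constant factor and the length of the shortest chain asymptotically. When no exact portfolio exists, the error can still be reduced to $\varepsilon$ with $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ assets.

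Our constants depend on the margin, and hence on the number of outcomes. We have not determined that dependence, nor the leading constant for the number of assets. It also remains open whether the term $\log_2\log\log H$ can be removed from the lower bound on the length of chains.
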